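\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\title{Adaptive Supremum Norm Posterior Contraction for Multivariate Regression with Unknown Anisotropy and Unknown Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In nonparametric multivariate regression, Yoo and Ghosal obtained minimax $L_\infty$-contraction rates for the regression function and its mixed partial derivatives, using a tensor-product spline prior tuned to a known anisotropic smoothness. We determine, up to a boundary case, when these rates can be attained without knowing the smoothness or the covariate density. The criterion is an explicit inequality between the smoothness and the order of the derivative. When it holds, a single spline posterior, computed from a Gaussian likelihood adjusted to the design, attains the minimax rate with no extra logarithmic factor for all covariate densities bounded away from zero. For the function itself it holds at every positive smoothness. When it is reversed, every method of adaptation loses a power of the sample size. We also prove that under the ordinary Gaussian likelihood, no prior chosen independently of the covariates adapts for the function and its derivatives under all continuous positive covariate densities, even between two arbitrarily smooth classes.
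\end{abstract}

\section{Introduction}

Suppose that the data $\DD=\{(X_i,Y_i):i\le n\}$ follow the model
\begin{equation}\label{model}
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the covariates are drawn from an unknown density $g$ on $[0,1]^d$ and the errors have unknown variance. The aim is to recover $f$ and its mixed partial derivatives $D^rf$ in the supremum norm. The true function $f_0$ has smoothness $\alpha_l$ in direction $l$, and $\alpha^*$ denotes the harmonic mean of $\alpha_1,\dots,\alpha_d$.

Yoo and Ghosal \cite[Theorem 4.4]{YG} proved that a Gaussian prior on tensor-product B-splines gives posterior contraction for $D^rf$ at the minimax rate
\begin{equation}\label{rate}
\epsilon_n(\alpha,r)=\Big(\frac{\log n}{n}\Big)^{\gamma(\alpha,r)},\qquad
\gamma(\alpha,r)=\frac{\alpha^*(1-\sum_l r_l/\alpha_l)}{2\alpha^*+d}.
\end{equation}
Their numbers of knots are computed from $\alpha$, which must be known and integer valued. For random covariates they also require $\alpha^*>d/2$ and a continuous positive $g$.

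Earlier $L_\infty$-contraction rates for known smoothness are due to Gin\'e and Nickl \cite{GN} and Castillo \cite{Ca}. Hoffmann, Rousseau and Schmidt-Hieber \cite{HRS} showed that spike-and-slab priors adapt in the white noise model. In univariate regression, Yoo and van der Vaart \cite{YV} selected the number of basis functions by a Lepski rule, and Ro\v ckov\'a and Rousseau \cite{RR} obtained spatial adaptation for smoothness at most one. Dolera, Favaro and Giordano \cite{DFG} recently studied contraction for derivatives in Sobolev norms. Frequentist $L_\infty$-adaptation to multivariate structure in white noise is treated by Goldenshluger and Lepski \cite{GL}.

The closest work is that of Yoo, Rivoirard and Rousseau \cite{YRR}. They attain \eqref{rate} adaptively over anisotropic classes defined by wavelet coefficients, using the ordinary likelihood and a spike-and-slab prior. Their design must be uniform or very nearly so. Their smoothness must satisfy $\alpha_l>2(r_l+1)\alpha^*d/(2\alpha^*+d)$ for every $l$, which restricts the anisotropy and forces $\alpha^*>d/2$. They raise the question of why such lower limits appear.

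In this paper both $\alpha$ and $g$ are unknown. Put $\bar r=\max_l r_l$. Adaptation turns out to be governed by the inequality
\begin{equation}\label{crit}
\frac{\alpha^*}{d}>\frac{\bar r+\gamma(\alpha,r)}{2\bar r+1}.
\end{equation}
It always holds when $r=0$, and it holds for all $r$ when $\alpha^*\ge d/2$. We prove three results.
\begin{enumerate}
\item[(i)] One explicit posterior on tensor-product splines contracts at the rate \eqref{rate} whenever \eqref{crit} holds (Theorem \ref{thm:main}). The smoothness may be fractional, and $g$ need only be bounded below. As a consequence, the posterior of \cite{YG} itself becomes adaptive after a data-driven choice of the numbers of knots (Corollary \ref{cor:eb}).
\item[(ii)] If \eqref{crit} is strictly reversed, no procedure adapts, whether Bayesian or not (Theorem \ref{thm:sharp}).
\item[(iii)] The posterior in Theorem \ref{thm:main} uses a working error covariance computed from the covariates. With the ordinary likelihood and $d\ge2$, the conclusion is false for every prior that does not depend on the data (Theorem \ref{thm:noprior}). In particular, no hyperprior makes the theorem of \cite{YG} adaptive under its own design assumption.
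\end{enumerate}
We do not settle equality in \eqref{crit}, or the case of the ordinary likelihood with a covariate-dependent prior. Coverage of credible sets is not studied.

Several ingredients come from elsewhere. Tensor bases with a separate resolution in each direction were used for anisotropic adaptation by Neumann and von Sachs \cite{NS}, and our treatment of the spike-and-slab weights follows \cite{HRS}. Weights that bring a Gram matrix close to the identity appear in Cohen and Migliorati \cite{CM}, and balancing weights defined by a convex program in Zubizarreta \cite{Zu}. The role of $L_\infty$-stability of least squares projections is explained by Chen and Christensen \cite{CC}. The lower bounds perturb the regression function and the design with the same random signs, a device of Robins et al.\ \cite{RTLV}. Result (iii) is related in spirit to the observation of Robins and Ritov \cite{RoRi} that likelihood methods can suffer from ignoring the design.

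Section \ref{sec:prelim} sets out the assumptions and the spline basis, and Section \ref{sec:prior} constructs the posterior. Contraction rates are stated in Section \ref{sec:rates} and impossibility results in Section \ref{sec:limits}. Section \ref{sec:proofs} gives the proofs, with four auxiliary lemmas left to the Appendix.

\section{Assumptions and preliminaries}\label{sec:prelim}

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$ and of any running index, and $a\asymp b$ if also $b\lesssim a$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_p$ is the norm of $L_p([0,1]^d)$. For $j,r\in\mathbb N_0^d$, let $|j|=\sum_lj_l$ and $r\cdot j=\sum_lr_lj_l$. All inequalities involving $n$ are meant for large $n$.

\begin{definition}
For $\alpha\in(0,\infty)^d$ and $R>0$, let $\HH^\alpha(R)$ be the set of continuous functions on $[0,1]^d$ such that
\[
\|f\|_\infty\le R,\qquad |\Delta_{t,l}^{m_l}f(x)|\le Rt^{\alpha_l},\quad l=1,\dots,d.
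\]
Here $\Delta^{m_l}_{t,l}$ is the difference of order $m_l=\lfloor\alpha_l\rfloor+1$ with step $t>0$ in direction $l$, and the bound is required wherever the difference is defined.
\end{definition}

For integer $\alpha$, the H\"older ball of radius $R$ in \cite{YG} is contained in $\HH^\alpha(2R)$. We abbreviate
\[
s=\frac{\alpha^*}{d}=\Big(\sum_l\frac1{\alpha_l}\Big)^{-1},\qquad
\rho=\sum_l\frac{r_l}{\alpha_l},\qquad
\gamma=\gamma(\alpha,r)=\frac{s(1-\rho)}{2s+1},
\]
and call $r$ \emph{admissible} for $\alpha$ if $\rho<1$. In that case $0<\gamma<\min(s,1/2)$, which gives the two statements following \eqref{crit}.

\begin{assumption}\label{ass}
The $X_i$ are i.i.d.\ with a density $g\ge g_{\min}>0$. The errors are independent of the covariates, i.i.d.\ and sub-Gaussian, with mean zero and variance $\sigma_0^2>0$.
\end{assumption}

The error law is fixed, and $\E_{f_0,g}$ denotes expectation under \eqref{model} with $f=f_0$. Our procedure uses none of $\alpha$, $R$, $g$, $g_{\min}$ or the error law.

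Fix an order $q\ge2$. Let $\mathcal S_j$ be the splines of order $q$ on $[0,1]$ with simple knots at the multiples of $2^{-j}$, with $\mathcal S_{-1}=\{0\}$, and let $P_j$ be the $L_2$-projection onto $\mathcal S_j$. We use the orthonormal spline system of Ciesielski \cite{Ci}. It provides orthonormal bases $\{\psi_{j,k}\}_k$ of $\mathcal S_j\ominus\mathcal S_{j-1}$, and there are constants $c,C>0$ depending only on $q$ such that
\begin{align}
|D^m\psi_{j,k}(x)|&\le C2^{j(m+1/2)}e^{-c|2^{j-1}x-k|},\qquad 0\le m\le q-2,\label{decay}\\
\|F-P_jF\|_\infty&\le C\sup_{0<t\le 2^{-j}}\|\Delta_t^qF\|_\infty,\qquad F\in C[0,1].\label{jackson}
\end{align}
In particular, the $P_j$ are uniformly bounded on $C[0,1]$.

From now on $j$ and $k$ are multi-indices and $\psi_{j,k}(x)=\prod_l\psi_{j_l,k_l}(x_l)$. By \eqref{decay}, for $\bar r\le q-2$,
\begin{equation}\label{local}
\Big\|\sum_k|D^r\psi_{j,k}|\Big\|_\infty\lesssim2^{r\cdot j+|j|/2},\qquad
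\sum_I\sup_I|\psi_{j,k}|\lesssim2^{|j|/2},\qquad
\|\psi_{j,k}\|_1\lesssim2^{-|j|/2},
\end{equation}
where $I$ runs over the dyadic boxes with sides $2^{-j_1},\dots,2^{-j_d}$.

Let $f_0\in\HH^\alpha(R)$ with $\max_l\alpha_l\le q-1$, and put $\theta^0_{j,k}=\int f_0\psi_{j,k}$. The coefficient is unchanged if $P_{j_l-1}f_0$, taken in direction $l$, is subtracted from $f_0$. Hence \eqref{jackson} and \eqref{local} give
\begin{equation}\label{coef}
|\theta^0_{j,k}|\lesssim2^{-|j|/2-m(j)},\qquad m(j):=\max_l\alpha_lj_l\ge s|j|.
\end{equation}
Since $r\cdot j\le\rho\, m(j)$, the expansion of $f_0$ may be differentiated termwise for every admissible $r$. Thus $D^rf_0$ exists and is continuous.

\section{Prior and posterior conjugacy}\label{sec:prior}

Let $\eta=\exp(-\sqrt{\log n})$, and let $L$ be the largest integer with $2^L\le n\eta^3$. Let $V$ be the span of $\{\psi_{j,k}:|j|\le L\}$. It is the sum of the tensor-product spline spaces $\mathcal S_{j_1}\otimes\dots\otimes\mathcal S_{j_d}$ with $|j|\le L$. Write $p=\dim V$, let $\psi(x)\in\mathbb R^p$ be the vector of basis functions, and let $\Psi$ be the $n\times p$ matrix with rows $\psi(X_i)^T$.

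We set $f=\psi^T\theta$. Given $\sigma$, the coefficients are independent with
\begin{equation}\label{prior}
\theta_{j,k}\sim(1-\pi_n)\delta_0+\pi_n\N(0,\sigma^2),\qquad \pi_n/(1-\pi_n)=n^{-15}.
\end{equation}

To adjust the likelihood to the design, consider weights $\omega\in[0,\infty)^n$ such that
\begin{equation}\label{balance}
\|G-I_p\|\le\eta,\qquad G=\frac1n\sum_{i=1}^n\omega_i\psi(X_i)\psi(X_i)^T.
\end{equation}
Among them choose those minimizing $\bar\omega=\max_i\omega_i$, and break ties by the smallest $\|\omega\|$. This is a convex program involving only the covariates. It is feasible with probability tending to one by Lemma \ref{lem:weights}; otherwise the posterior may be defined arbitrarily. Put
\[
W=n^{-1}G^{-1}\Psi^T\mathrm{diag}(\omega),\qquad \widehat\theta=WY,\qquad\nu=\|W\|^2,
\]
so that $W\Psi=I_p$. Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the range of $\Psi$. The working model is
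\begin{equation}\label{working}
Y\mid X,\theta,\sigma\sim\N_n(\Psi\theta,\sigma^2\Sigma),\qquad\Sigma^{-1}=\nu^{-1}W^TW+I_n-H.
\end{equation}
The last matrix is positive definite, because $Hy=y$ and $Wy=0$ imply $y=0$. If $\Psi^T\Psi=nI_p$, the weights are equal and $\Sigma=I_n$. In general,
\[
(Y-\Psi\theta)^T\Sigma^{-1}(Y-\Psi\theta)=\nu^{-1}\|\widehat\theta-\theta\|^2+\|(I_n-H)Y\|^2.
\]
Given $\sigma$, the coefficients are therefore independent under the posterior, with
\begin{align}
\frac{\Pi(\theta_{j,k}\ne0\mid\DD,\sigma)}{\Pi(\theta_{j,k}=0\mid\DD,\sigma)}
&=n^{-15}\Big(\frac{\nu}{1+\nu}\Big)^{1/2}\exp\Big\{\frac{\widehat\theta_{j,k}^2}{2\sigma^2\nu(1+\nu)}\Big\},\label{odds}\\
\theta_{j,k}\mid\DD,\sigma,\theta_{j,k}\ne0&\sim\N\Big(\frac{\widehat\theta_{j,k}}{1+\nu},\frac{\sigma^2\nu}{1+\nu}\Big).\label{slab}
\end{align}

The variance may be handled in either of two ways. The empirical Bayes posterior substitutes $\widehat\sigma^2=\|(I_n-H)Y\|^2/n$. The hierarchical Bayes posterior uses an inverse-gamma prior $\sigma^2\sim\mathrm{IG}(\beta_1/2,\beta_2/2)$ with fixed $\beta_1,\beta_2>0$. Given the set $\mathcal K$ of nonzero coefficients, the latter yields
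\begin{equation}\label{ig}
\sigma^2\mid\DD,\mathcal K\sim\mathrm{IG}\Big(\frac{\beta_1+n}2,\frac{\beta_2+T_{\mathcal K}}2\Big),\qquad
T_{\mathcal K}=n\widehat\sigma^2+\sum_{\mathcal K}\frac{\widehat\theta_{j,k}^2}{1+\nu}+\sum_{\mathcal K^c}\frac{\widehat\theta_{j,k}^2}{\nu}.
\end{equation}
In both cases, $\widehat f$ denotes the spline whose coefficients are the posterior medians of the $\theta_{j,k}$.

\section{Posterior contraction rates}\label{sec:rates}

\begin{theorem}[Adaptive $L_\infty$-contraction]\label{thm:main}
Let Assumption \ref{ass} hold, and let $\Pi(\cdot\mid\DD)$ be either posterior of Section \ref{sec:prior}. For every $\alpha\in(0,q-1]^d$, every $R>0$ and every admissible $r$ satisfying \eqref{crit}, there is a constant $M$ such that
\[
\sup_{g\ge g_{\min}}\ \sup_{f_0\in\HH^\alpha(R)}\E_{f_0,g}\,\Pi\big(\|D^rf-D^rf_0\|_\infty>M\epsilon_n(\alpha,r)\mid\DD\big)\to0.
\]
With the same uniformity, $\|D^r\widehat f-D^rf_0\|_\infty\le M\epsilon_n(\alpha,r)$ with probability tending to one.
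\end{theorem}

The same posterior serves all $\alpha$ and $r$. The main step of the proof is Lemma \ref{lem:stable}, which shows that the weighted least squares projection onto $V$ has $L_\infty$-norm $n^{o(1)}$. This is so even though boxes of different shapes in the basis can intersect in regions containing no observation. The bias caused by the design then has amplitude at most $n^{-s+o(1)}$. A bias of this size can activate only basis functions whose volume is at least $n^{2s-1-o(1)}$. Its contribution to $D^rf$ is thus at most $n^{-s+(1-2s)\bar r+o(1)}$, and \eqref{crit} says that this is negligible against \eqref{rate}.

The theorem can also be used to tune the posterior of \cite{YG}, keeping their prior and likelihood. For $J\in\mathbb N^d$ with $J_l\ge q$ and $\prod_lJ_l\le n$, let $\Pi_J(\cdot\mid\DD)$ be their empirical Bayes posterior. We take $J_l$ B-splines of order $q$ on uniform knots in direction $l$, with i.i.d.\ $\N(0,\sigma^2)$ coefficients. For a given $r$, let $\widehat J$ minimize the $3/4$-quantile of $\|D^rf-D^r\widehat f\|_\infty$ under $\Pi_J(\cdot\mid\DD)$.

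\begin{corollary}[Data-driven numbers of knots]\label{cor:eb}
Let Assumption \ref{ass} hold with $g$ continuous. Let $\alpha\in\{1,\dots,q-1\}^d$ satisfy $\alpha^*>d/2$, and let $r$ be admissible. Then for every $M_n\to\infty$, uniformly over the $\alpha$-H\"older balls of \cite{YG},
\[
\E_{f_0,g}\,\Pi_{\widehat J}\big(\|D^rf-D^rf_0\|_\infty>M_n\epsilon_n(\alpha,r)\mid\DD\big)\to0.
\]
\end{corollary}

Theorem 4.4 of \cite{YG} is this statement with $\widehat J$ replaced by a vector $J^*$ that requires knowledge of $\alpha$, namely $J^*_l\asymp(n/\log n)^{s/\{\alpha_l(2s+1)\}}$. Unlike $J^*$, the choice $\widehat J$ may vary with $r$.

\section{Limits of adaptation for mixed partial derivatives}\label{sec:limits}

In this section the errors are $\N(0,1)$, and $\GG$ is the set of continuous, strictly positive densities on $[0,1]^d$. A \emph{procedure} is any sequence of probability measures $\Pi_n(\cdot\mid\DD)$, depending measurably on the data, on functions having the continuous derivatives in question. It may use the covariates in any way, but it is not given $g$. Point estimators and all posteriors above are examples.

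\begin{theorem}[Sharpness of the criterion]\label{thm:sharp}
Let $r$ be admissible for $\alpha$, and suppose that $s<(\bar r+\gamma)/(2\bar r+1)$. There exist $\delta_0>0$ and a vector $\alpha'$, with harmonic mean above $d/2$ and with $r$ admissible, such that the following holds. For every $R>0$ and every procedure, there is $g\in\GG$ with
\[
\limsup_{n\to\infty}\ \max_{\tilde\alpha\in\{\alpha,\alpha'\}}\ \sup_{f_0\in\HH^{\tilde\alpha}(R)}
\E_{f_0,g}\,\Pi_n\big(\|D^rf-D^rf_0\|_\infty>n^{\delta_0}\epsilon_n(\tilde\alpha,r)\mid\DD\big)>0.
\]
\end{theorem}

So a procedure that is optimal on the classes with harmonic mean above $d/2$ cannot be optimal anywhere beyond the boundary of \eqref{crit}. For example, take a first partial derivative and $\alpha=(2,\dots,2)$, so that $s=2/d$ and $\gamma=1/(d+4)$. Theorem \ref{thm:main} applies for $d\le5$, and Theorem \ref{thm:sharp} applies for $d\ge6$.

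The next result concerns ordinary posteriors, formed from a prior on $(f,\sigma)$ and the likelihood $\sigma^{-n}\exp\{-\sum_i(Y_i-f(X_i))^2/(2\sigma^2)\}$. Let $\cR=\{0,1,2\}\times\{0,1\}^{d-1}$.

\begin{theorem}[No prior adapts under the ordinary likelihood]\label{thm:noprior}
Let $d\ge2$ and $\lambda\ge2$. There is $\delta>0$ such that the following holds for all sufficiently large $N$, with
\[
\alpha=(N,\lambda,N,\dots,N),\qquad\alpha'=(2\lambda+\tfrac12,N,\dots,N).
\]
For every $R>0$ and every sequence of priors on $(f,\sigma)$ not depending on the data, there is $g\in\GG$ for which the ordinary posteriors satisfy
\[
\limsup_{n\to\infty}\max_{\tilde\alpha\in\{\alpha,\alpha'\}}\sup_{f_0\in\HH^{\tilde\alpha}(R)}
\E_{f_0,g}\,\Pi_n\Big(\sigma\notin[\tfrac12,2]\ \text{ or }\ \max_{r\in\cR}\frac{\|D^rf-D^rf_0\|_\infty}{\epsilon_n(\tilde\alpha,r)}>n^{\delta}\Bigm|\DD\Big)>0.
\]
\end{theorem}

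\begin{remark}
The priors may depend on $n$, $R$, $\alpha$ and $\alpha'$, and they may fix $\sigma$ at its true value. The density $g$ does not change with $n$. Both classes satisfy \eqref{crit} for all $r\in\cR$, so for large $q$ the posterior of Section \ref{sec:prior} attains all these rates under every $g\in\GG$. The failure is therefore a property of ordinary posteriors, and is not caused by a lack of information in the data.
\end{remark}

\section{Proofs}\label{sec:proofs}

By \eqref{local},
\begin{equation}\label{chr}
p\le B_n:=\sup_x\|\psi(x)\|^2\lesssim\sum_{|j|\le L}2^{|j|}\lesssim n\eta^3(\log n)^d=o(n\eta^2).
\end{equation}

\begin{lemma}\label{lem:weights}
With probability tending to one, uniformly in $g\ge g_{\min}$, the program \eqref{balance} is feasible and $\bar\omega\le1/g_{\min}$. On this event, $1/n\le\nu\le2/(ng_{\min})$ and every entry of $W$ is $O(\eta/\sqrt n)$.
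\end{lemma}

\begin{proof}
The matrix Chernoff inequality \cite[Theorem 1.1]{Tr} applies to independent nonnegative definite $p\times p$ matrices of norm at most $B$ whose expectations sum to $I_p$. It implies that their sum is within $\eta$ of $I_p$ with probability at least $1-2p\exp\{-\eta^2/(3B)\}$. Take $\omega_i=1/g(X_i)$ and $B=B_n/(ng_{\min})$. By \eqref{chr}, $\eta^2/B\gtrsim\eta^{-1}(\log n)^{-d}$, which grows faster than $\log n$. So these weights are feasible with probability tending to one, and the minimizing weights then have $\bar\omega\le1/g_{\min}$.

On this event $\|G^{-1}\|\le2$ and $WW^T\le(\bar\omega/n)G^{-1}$, which bounds $\nu$ from above. The constant function $1$ lies in $V$ and has unit $L_2$-norm, so $W$ maps $(1,\dots,1)^T$ to a unit vector. Hence $\nu\ge1/n$. Finally, each column of $W$ has norm at most $2\bar\omega\sqrt{B_n}/n$.
\end{proof}

For a bounded function $F$, let $QF\in V$ have the coefficient vector $W(F(X_i))_{i\le n}$. Then $Q$ is the identity on $V$.

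\begin{lemma}\label{lem:stable}
On the event of Lemma \ref{lem:weights}, $\|QF\|_\infty\le\exp(C\sqrt{\log n}\,\log\log n)\|F\|_\infty$ for all bounded $F$, where $C$ depends only on $q$ and $d$.
\end{lemma}

\begin{proof}
Let $\mu=n^{-1}\sum_i\omega_i\delta_{X_i}$. For a dyadic box $I$ of level $j$ with $|j|\le L$, let $F_I$ be the sum of the tensor-product B-splines of level $j$ whose supports meet $I$. Then $F_I\in V$, $F_I=1$ on $I$ and $\|F_I\|_2^2\lesssim2^{-|j|}$. By \eqref{balance},
\[
\mu(I)\le\int F_I^2\,d\mu\le2\|F_I\|_2^2\lesssim2^{-|j|}.
\]
The second bound in \eqref{local} now gives $\int|\psi_{j,k}|\,d\mu\lesssim2^{-|j|/2}$. Define
\[
TF=\sum_{|j|\le L}\sum_k\Big(\int F\psi_{j,k}\,d\mu\Big)\psi_{j,k}.
\]
By the first bound in \eqref{local}, each level contributes $O(\|F\|_\infty)$. So $T$ and $\mathrm{Id}-T$ have $L_\infty$-operator norm at most $\Lambda\asymp(\log n)^d$.

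The restriction of $T$ to $V$ has matrix $G$. Hence $\mathrm{Id}-T$ has $L_2$-operator norm at most $\eta$ on $V$, and $QF=\sum_{m\ge0}(\mathrm{Id}-T)^mTF$. Split this series at $K=\lceil\sqrt{\log n}\rceil$, for which $\eta^K\le1/n$. For $m<K$ use the $L_\infty$ bound. For $m\ge K$ use the $L_2$ bound together with $\|\cdot\|_\infty\le\sqrt{B_n}\|\cdot\|_2$ on $V$. This gives
\[
\|QF\|_\infty\le\big(K\Lambda^K+2\sqrt{B_n}\,\eta^K\Lambda\big)\|F\|_\infty,
\]
and the lemma follows because $B_n\le n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We condition on covariates in the event of Lemma \ref{lem:weights}. All estimates are uniform over such covariates and over $f_0\in\HH^\alpha(R)$.

\emph{Step 1: bias.} Put $j_l=\lfloor Ls/\alpha_l\rfloor$, so that $|j|\le L$, and let $f_V=(P_{j_1}\otimes\dots\otimes P_{j_d})f_0\in V$. Applying \eqref{jackson} in one direction at a time gives $\|f_0-f_V\|_\infty\lesssim2^{-Ls}=n^{-s+o(1)}$. The vector $\bar\theta=\E(\widehat\theta\mid X)$ is the coefficient vector of $Qf_0$, and $Qf_0-f_0=(Q-\mathrm{Id})(f_0-f_V)$. By Lemma \ref{lem:stable} and \eqref{local}, there is a deterministic sequence $b_n=n^{-s+o(1)}$ with
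\begin{equation}\label{bias}
|\bar\theta_{j,k}-\theta^0_{j,k}|\le2^{-|j|/2}b_n,\qquad|j|\le L.
\end{equation}

\emph{Step 2: noise and variance.} Each $\widehat\theta_{j,k}-\bar\theta_{j,k}$ is a weighted sum of the errors. Its variance is at most $\sigma_0^2\nu$, and its weights are $O(\eta/\sqrt n)=o(\sqrt{\nu/\log n})$. Bernstein's inequality bounds the probability that its absolute value exceeds $3\sigma_0\sqrt{\nu\log n}$ by $2n^{-9/2+o(1)}$. Since $p\le n$, no such event occurs, with probability tending to one.

We have $\|\varepsilon\|^2/n\to\sigma_0^2$ in probability and $\E\|H\varepsilon\|^2=\sigma_0^2p=o(n)$. Also $\|(I_n-H)(f_0(X_i))_i\|\le\sqrt n\|f_0-f_V\|_\infty=o(\sqrt n)$. Hence $\widehat\sigma\to\sigma_0$ in probability. Since $\|\widehat\theta\|^2\le\nu\|Y\|^2$, we have $n\widehat\sigma^2\le T_{\mathcal K}\le2\|Y\|^2$ for every $\mathcal K$. Moreover $\|Y\|^2\lesssim n$ with probability tending to one. By \eqref{ig}, both posteriors concentrate on $\frac34\sigma_0\le\sigma\le C$ for a constant $C$.

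Fix data in these events and such a $\sigma$. Put $t=\sigma\sqrt{\nu\log n}$ and $t_n=\sqrt{\log n/n}$. Then $t\asymp t_n$, and $|\widehat\theta_{j,k}-\bar\theta_{j,k}|\le4t$ for all coefficients.

\emph{Step 3: posterior coefficients.} The odds in \eqref{odds} are at most $n^{-2}$ if $|\widehat\theta_{j,k}|\le5t$, and at least $n^2$ if $|\widehat\theta_{j,k}|\ge7t$. A draw from \eqref{slab} is within $2t$ of its mean with probability at least $1-2n^{-2}$. That mean is within $\nu\|\widehat\theta\|\lesssim1/n$ of $\widehat\theta_{j,k}$. So with posterior probability $1-O(1/n)$, simultaneously for all coefficients with $|j|\le L$,
\[
|\theta_{j,k}-\bar\theta_{j,k}|\le11t,\qquad\text{and}\qquad\theta_{j,k}=0\ \text{ whenever }|\bar\theta_{j,k}|\le t.
\]
On this event we distinguish three cases, using \eqref{bias}.
\begin{itemize}
\item Let $|j|\le L$ and $2^{-|j|/2}b_n\le t/2$. If $|\theta^0_{j,k}|\le t/2$, then $\theta_{j,k}=0$. Otherwise $|\theta_{j,k}-\theta^0_{j,k}|\le12t$. Either way, the error is at most $24\min(|\theta^0_{j,k}|,t)$.
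\item Let $|j|\le L$ and $2^{-|j|/2}b_n>t/2$. Then $2^{|j|}\le nb_n^2$, and the error is at most $23\cdot2^{-|j|/2}b_n$.
\item Let $|j|>L$. Then $\theta_{j,k}=0$, and \eqref{coef} gives $|\theta^0_{j,k}|\lesssim2^{-L(1/2+s)}\le t_n$.
\end{itemize}
With \eqref{coef}, these cases give the deterministic bounds
\begin{equation}\label{box}
2^{|j|/2}|\theta_{j,k}-\theta^0_{j,k}|\lesssim\min\big(2^{-m(j)},2^{|j|/2}t_n\big)+b_n\mathbf 1\{2^{|j|}\le nb_n^2\}\qquad\text{for all }j,k.
\end{equation}
They confine each coefficient to a fixed interval, with posterior probability tending to one. The posterior medians therefore satisfy them as well.

\emph{Step 4: summation.} By \eqref{local}, any $f$ satisfying \eqref{box} obeys
\[
\|D^rf-D^rf_0\|_\infty\lesssim\sum_j2^{r\cdot j}\min\big(2^{-m(j)},2^{|j|/2}t_n\big)+b_n\sum_{j:\,2^{|j|}\le nb_n^2}2^{\bar r|j|}.
\]
The first term is $O(\epsilon_n(\alpha,r))$ by Lemma \ref{lem:sum}. If $s>1/2$, the second sum is empty. If $s\le1/2$, it has $O((\log n)^d)$ terms, and the second term is at most $n^{-s+(1-2s)\bar r+o(1)}$. Condition \eqref{crit} is equivalent to $s-(1-2s)\bar r>\gamma$, so this is $o(\epsilon_n(\alpha,r))$.
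\end{proof}

The randomness of the covariates was used only in Lemma \ref{lem:weights}. The theorem therefore also holds for fixed designs for which \eqref{balance} is feasible with bounded weights.

\begin{proof}[Proof of Corollary \ref{cor:eb}]
Write $\epsilon_n=\epsilon_n(\alpha,r)$. By Theorem \ref{thm:main}, $\|D^r\widehat f-D^rf_0\|_\infty\le\sqrt{M_n}\,\epsilon_n$ with probability tending to one. By \cite[Theorem 4.4]{YG}, applied with $\sqrt{M_n}$, the quantile defining $\widehat J$ is then at most $2\sqrt{M_n}\,\epsilon_n$ at $J=J^*$, again with probability tending to one. The same bound thus holds at $J=\widehat J$.

Borell's lemma \cite{Bo} states that a log-concave law giving mass at least $3/4$ to a symmetric convex set $C$ gives mass at most $3^{-(z+1)/2}$ to the complement of $zC$, for $z>1$. Apply it to the law of $D^rf-D^r\widehat f$ under $\Pi_{\widehat J}(\cdot\mid\DD)$, which is Gaussian, with $z=\sqrt{M_n}/4$. The posterior mass at distance more than $M_n\epsilon_n/2$ from $D^r\widehat f$ tends to zero, and the triangle inequality finishes the proof.
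\end{proof}

In the remaining two proofs, the H\"older conditions are checked as follows. If $\|F\|_\infty\lesssim\ell^{\alpha_l}$ and $\|\partial_l^{m_l}F\|_\infty\lesssim\ell^{\alpha_l-m_l}$ for some $\ell>0$, then
\[
|\Delta_{t,l}^{m_l}F|\lesssim\ell^{\alpha_l}\min\{1,(t/\ell)^{m_l}\}\le t^{\alpha_l}.
\]
To obtain the radius $R$, all regression functions are multiplied by one small constant, which we leave out of the notation.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1: parameters.} The hypothesis forces $\bar r\ge1$ and $d\ge2$. Assume that $r_1=\bar r$. Choose $\gamma_1\in(0,\gamma)$ so close to $\gamma$ that $\xi:=(r_1+\gamma_1)/(2r_1+1)>s$. Define $\beta>r_1$ by $\gamma_1=(\beta-r_1)/(2\beta+1)$. Then $\xi=\beta/(2\beta+1)>1/3$. Also $\beta<\alpha_1$, because $\gamma\le(\alpha_1-r_1)/(2\alpha_1+1)$.

For a small $\delta>0$, put
\[
h=n^{-(1-\delta)/(2\beta+1)},\qquad a=h^\beta=n^{-(1-\delta)\xi},\qquad\ell_l\asymp n^{2\delta}a^{1/\alpha_l},\qquad v=\prod_l\ell_l,
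\]
where each $1/\ell_l$ is an integer. Then $na^2h=n^\delta$, $h=o(\ell_1)$ and $nv\asymp n^{1+2d\delta-(1-\delta)\xi/s}$. Fix $\delta$ so small that
\begin{equation}\label{small}
\max_l\ell_l\to0,\qquad a\le n^{-s},\qquad na^4\to0,\qquad nv+h^2\le n^{-2\delta}.
\end{equation}
Let $\alpha'=(\beta,N,\dots,N)$. As $N\to\infty$, its harmonic mean tends to $d\beta>d/2$ and $\gamma(\alpha',r)\to\gamma_1$. We may therefore fix a large $N$ and $\delta_0>0$ such that
\begin{equation}\label{gap}
(1-\delta)\gamma_1+2\delta_0<\min\{\gamma(\alpha,r),\gamma(\alpha',r)\}.
\end{equation}

Let $p_n(g)$ be the expression under the $\limsup$ in the theorem, and suppose that $p_n(g)\to0$ for every $g\in\GG$. Since $|p_n(g)-p_n(g')|\le n\|g-g'\|_\infty$, Lemma \ref{lem:baire} applies. Let $g_0$ and $\kappa$ be as in that lemma.

\emph{Step 2: two hypotheses.} Tile $[0,\ell_1]\times[0,1]^{d-1}$ by boxes $C_m$ with sides $\ell_1,\dots,\ell_d$. Let $\phi_m$ be a product of smooth univariate functions with values in $[0,1]$, supported inside $C_m$. Its $l$th factor equals one except within distance $a^{1/\alpha_l}$ of the endpoints, and has $i$th derivative $O(a^{-i/\alpha_l})$. Let $\chi\ne0$ be smooth, odd and supported in $[-1,1]$. For $x\in[0,1]^d$, put
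\[
c(x)=\chi\Big(\frac{x_1-\ell_1/2}{h}\Big)\prod_{l\ge2}x_l^{r_l},\qquad x^\circ=(\ell_1/2,x_2,\dots,x_d).
\]
For a vector of signs $\zeta$, let $Z=\sum_m\zeta_m\phi_m$ and
\[
f_\zeta=aZ,\qquad f_1=ac,\qquad g_\zeta(x)=g_0(x)+g_0(x^\circ)c(x)Z(x).
\]
Then $f_\zeta\in\HH^\alpha(R)$ and $f_1\in\HH^{\alpha'}(R)$. On the strip $\Gamma=\{|x_1-\ell_1/2|\le h\}$, the function $Z$ does not depend on $x_1$. Since $\chi$ is odd, $\int g_\zeta=1$. We take $\|\chi\|_\infty$ small enough that $\|g_\zeta-g_0\|_\infty\le\kappa$.

Now $\|D^rf_1\|_\infty\asymp ah^{-r_1}=n^{-(1-\delta)\gamma_1}$, whereas $\|D^rf_\zeta\|_\infty\lesssim a^{1-\rho}\le n^{-\gamma}$. By \eqref{gap}, the set
\[
\cB=\{f:\|D^rf-D^rf_1\|_\infty\le n^{\delta_0}\epsilon_n(\alpha',r)\}
\]
is disjoint from $\{f:\|D^rf-D^rf_\zeta\|_\infty\le n^{\delta_0}\epsilon_n(\alpha,r)\}$ for every $\zeta$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data under $(f_\zeta,g_\zeta)$ and $(f_1,g_\zeta)$, each averaged over uniform $\zeta$. Since $p_n(g_\zeta)\le1/10$, the mean of $\Pi_n(\cB\mid\DD)$ is at most $1/10$ under $\mathbb P_0$ and at least $9/10$ under $\mathbb P_1$.

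\emph{Step 3: the hypotheses cannot be distinguished.} The covariates have the same law under $\mathbb P_0$ and $\mathbb P_1$. Given the covariates, the $\zeta_m$ are independent, with means $\mu_m$, say. If $C_m\cap\Gamma$ contains no design point, then $\mu_m=0$. If $C_m$ contains exactly one design point $X_i$, Bayes' formula gives
\[
\mu_m=c(X_i)\phi_m(X_i)g_0(X_i^\circ)/g_0(X_i).
\]
Consider $e_i=\E\{Z(X_i)\mid X\}-c(X_i)$, which is bounded. It vanishes except in the following three cases.
\begin{itemize}
\item The point $X_i$ lies in $\Gamma$, is alone in its box, and has $\phi_m(X_i)=1$. Then $e_i=O(h)$, as $g_0$ is Lipschitz. The expected number of such points is $O(nh)$.
\item The point $X_i$ lies in $\Gamma\cap C_m$ and has $\phi_m(X_i)<1$. The expected number of such points is $O(nh\,n^{-2\delta})$.
\item The point $X_i$ belongs to a pair of design points in one box, at least one of which lies in $\Gamma$. The expected number of such pairs is $O(nh\cdot nv)$.
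\end{itemize}
Let $n_m$ be the number of design points in $C_m$. Then $\E\sum_mn_m^2\lesssim n(1+nv)\lesssim n$. Lemma \ref{lem:kl}, applied conditionally on the covariates, and \eqref{small} give
\[
\mathrm{KL}(\mathbb P_0,\mathbb P_1)\lesssim a^4\,\E\sum_mn_m^2+a^2\,\E\sum_ie_i^2\lesssim na^4+na^2h\,n^{-2\delta}=na^4+n^{-\delta}\to0.
\]
By Pinsker's inequality, this contradicts Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noprior}]
\emph{Step 1: parameters.} Put $\beta=2\lambda+1/2$, $u=1/(4\lambda+2)$ and $v=1/(4\lambda+1)$. Then $u\le1/10$ and $u<v<2u$. The number $\delta\in(0,u)$ will be chosen in terms of $\lambda$ alone. As $N\to\infty$,
\[
\gamma(\alpha,r)\to\tfrac12-u-2ur_2,\qquad\gamma(\alpha',r)\to\tfrac12-\tfrac u2-ur_1.
\]
For large $N$, every $r\in\cR$ is therefore admissible for both vectors, and
\[
n^\delta\epsilon_n(\alpha,r)\le A_r:=n^{-1/2+u+2ur_2+2\delta},\qquad
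n^\delta\epsilon_n(\alpha',r)\le A'_r:=n^{-1/2+u/2+ur_1+2\delta}.
\]
Suppose that the expression $p_n(g)$ under the $\limsup$ tends to zero for every $g\in\GG$. As before, take $g_0$ and $\kappa$ from Lemma \ref{lem:baire}.

Choose $a$, $b$ and integers $K$ and $1/h$ with
\[
a=n^{-1/2+v/2-\delta},\qquad K\asymp a^{-1/\lambda},\qquad h\asymp n^{-u+\delta},\qquad b=h^\beta\asymp n^{-1/2+u/2+\beta\delta}.
\]
Let $\phi\ne0$ be smooth and supported in $(0,1)$, with values in $[0,1]$. For a vector of signs $\zeta$, put
\begin{gather*}
Z(x)=\sum_{m=0}^{K-1}\zeta_m\phi(Kx_2-m),\qquad S(x)=\sin(2\pi x_1/h),\\
f_\zeta=aZ\in\HH^\alpha(R),\qquad f_1=bS\in\HH^{\alpha'}(R),\qquad g_\zeta=g_0+\kappa ZS.
\end{gather*}
Define two sets of parameters, neither of which depends on $\zeta$:
\begin{align*}
\cA&=\{(f,\sigma):\sigma\in[\tfrac12,2],\ \|D^rf\|_\infty\le2A_r\text{ for all }r\in\cR\},\\
\cB&=\{(f,\sigma):\sigma\in[\tfrac12,2],\ \|D^r(f-f_1)\|_\infty\le A'_r\text{ for all }r\in\cR\}.
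\end{align*}
Since $a\le n^{-1/2+u}$ and $a^{1-1/\lambda}\le n^{-1/2+3u}$, we have $\|D^rf_\zeta\|_\infty\le A_r$ for $r\in\cR$. Hence the expected posterior mass of $\cA$ under $(f_\zeta,g_\zeta)$ is at least $9/10$, and so is that of $\cB$ under $(f_1,g_0)$.

\emph{Step 2: a coupling.} Draw uniform signs $\zeta$, covariates $X_i'\sim g_0$ and errors $\varepsilon_i$, all independently. For a point $x$, let $x^\circ$ be obtained by moving $x_1$ to the midpoint of the interval $[mh,(m+1)h)$ containing it. The reflection $x\mapsto2x^\circ-x$ preserves Lebesgue measure and $Z$, and changes the sign of $S$. Independently for each $i$, let $X_i$ be the reflection of $X_i'$ with probability $\kappa(-ZS)_+(X_i')/g_0(X_i')$, and let $X_i=X_i'$ otherwise. Given $\zeta$, the density of $X_i$ is
\[
g_0-\kappa(-ZS)_++\kappa(ZS)_+=g_\zeta.
\]
Put $w_i=f_\zeta(X_i)=f_\zeta(X_i')$, and form the two data sets
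\[
\DD=\{(X_i,\ w_i+\varepsilon_i)\}_{i\le n},\qquad\DD'=\{(X_i',\ f_1(X_i')+w_i+\varepsilon_i)\}_{i\le n}.
\]
Given $\zeta$, the first has the law determined by $(f_\zeta,g_\zeta)$. In the second, $\zeta$ is independent of the covariates. By Lemma \ref{lem:kl}, the divergence of the law of $\DD'$ from that determined by $(f_1,g_0)$ is at most a constant times
\[
a^4(n+n^2/K)\lesssim n^{-1+2v}+n^{-4\delta}\to0.
\]
By Step 1 and Markov's inequality,
\begin{equation}\label{both}
\Pi_n(\cA\mid\DD)\,\Pi_n(\cB\mid\DD')\ge1/4\quad\text{with probability at least }3/5-o(1).
\end{equation}

Let $\Delta(f)$ be the residual sum of squares of $f$ in $\DD'$ minus that in $\DD$. Call a term \emph{small} if it is $O_P(n^{u+C\delta})$, uniformly over the set under discussion, with $C$ depending only on $\lambda$. Since $nab\gtrsim n^{(u+v)/2}$ and $v>u$, we can fix $\delta$ so that the finitely many small terms below are $o_P(nab)$.

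\emph{Step 3: $\Delta$ is small on $\cA$.} Expanding the squares gives
\begin{align*}
\Delta(f)={}&\sum_if_1(X_i')\{f_1(X_i')+2\varepsilon_i\}
+\sum_i\{f(X_i)-f(X_i')\}\{2w_i-f(X_i)-f(X_i')\}\\
&+2\sum_i\varepsilon_i\{f(X_i)-f(X_i')\}+2\sum_if_1(X_i')(f_\zeta-f)(X_i').
\end{align*}
The first sum is $O_P(nb^2+\sqrt n\,b)$, which is small. The points $X_i$ and $X_i'$ differ only in the first coordinate, by at most $h$. Both $\|f\|_\infty$ and $\|\partial_1f\|_\infty$ are at most $2A_0$. So the second sum is $O(nhA_0^2)=O(n^{u+5\delta})$.

For the third sum, write
\[
f(X_i)-f(X_i')=(X_{i1}-X_{i1}')\int_0^1\partial_1f\big(X_i'+z(X_i-X_i')\big)\,dz.
\]
For each $z$, apply Lemma \ref{lem:kh} to $F=\partial_1f$, with multipliers $\varepsilon_i(X_{i1}-X_{i1}')/h$ and $\lceil n^{2u}\rceil$ slabs in direction $2$. Integrating over $z$ bounds the sum by $O_P(h\,n^{1/2+u}A_0)=O_P(n^{u+3\delta})$.

For the fourth sum, put $U_i=(X_i')^\circ$ and $F=f_\zeta-f$. Then $F(X_i')=F(U_i)+O(hA_0)$. Since $g_0$ is Lipschitz and positive, $\E\{S(X_i')\mid U_i\}=O(h)$. Apply Lemma \ref{lem:kh} with the same slabs and the multipliers $S(X_i')-\E\{S(X_i')\mid U_i\}$. The sum is
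\[
O_P(b\,n^{1/2+u}A_0)+O(nbhA_0)=O_P\big(n^{-1/2+5u/2+C\delta}+n^{u/2+C\delta}\big),
\]
which is small. Hence $\sup_{\cA}|\Delta|=o_P(nab)$.

\emph{Step 4: $\Delta$ is large on $\cB$.} With $F=f-f_1$,
\begin{align*}
\Delta(f)={}&2\sum_iw_if_1(X_i)+2\sum_iw_i\{F(X_i)-F(X_i')\}\\
&+2\sum_i\varepsilon_i\{f_1(X_i)+F(X_i)-F(X_i')\}+\sum_i\{F(X_i')^2-f(X_i)^2\}.
\end{align*}
For every $\zeta$ we have $\int ZSg_\zeta=\frac\kappa2\int\phi^2+O(h)$. By Chebyshev's inequality, the first term is $nab\{\kappa\int\phi^2+o_P(1)\}$. Since $\beta>2$, we have $A_0'=o(b)$. So the second term is $o(nab)$, and the fourth is $O(nb^2)$, which is small. By Lemma \ref{lem:kh} with $\lceil n^u\rceil$ slabs in direction $1$, the third term is $O_P(\sqrt n\,b+n^{1/2+u/2}A_0')$, which is also small. Hence there is $c>0$ such that $\inf_{\cB}\Delta\ge c\,nab$ with probability tending to one.

\emph{Step 5: conclusion.} The likelihood of $(f,\sigma)$ for $\DD$ equals that for $\DD'$ multiplied by $\exp\{\Delta(f)/(2\sigma^2)\}$. The prior is the same for both data sets, and $1/8\le1/(2\sigma^2)\le2$ on $\cA\cup\cB$. Therefore, with probability tending to one,
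\[
\Pi_n(\cA\mid\DD)\,\Pi_n(\cB\mid\DD')\le\exp\Big(2\sup_{\cA}|\Delta|-\tfrac18\inf_{\cB}\Delta\Big)\,\Pi_n(\cA\mid\DD')\,\Pi_n(\cB\mid\DD).
\]
By Steps 3 and 4, the right side tends to zero in probability. This contradicts \eqref{both}.
\end{proof}

\section{Appendix}

\begin{lemma}\label{lem:sum}
If $r$ is admissible for $\alpha$, then uniformly in $0<t<1$,
\[
\sum_{j\in\mathbb N_0^d}2^{r\cdot j}\min\big(2^{-m(j)},2^{|j|/2}t\big)\lesssim t^{2\gamma}.
\]
\end{lemma}

\begin{proof}
Put $\tau=t^{2s/(2s+1)}$ and $j_l^*=\alpha_l^{-1}\log_2(1/\tau)$. Then $2^{|j^*|/2}t=\tau$ and $2^{r\cdot j^*}=\tau^{-\rho}$. The $j$th term equals $\tau^{1-\rho}2^{\varphi(j-j^*)}$, where
\[
\varphi(z)=r\cdot z+\min\Big(-\max_l\alpha_lz_l,\ \tfrac12\sum_lz_l\Big).
\]
If $\max_l\alpha_lz_l>0$, then $\varphi(z)\le-(1-\rho)\max_l\alpha_lz_l<0$. Otherwise all $z_l\le0$, and $\varphi(z)\le\frac12\sum_lz_l<0$ unless $z=0$. As $\varphi$ is continuous and positively homogeneous, $\varphi(z)\le-c\|z\|$ for some $c>0$. The sum is thus $O(\tau^{1-\rho})=O(t^{2\gamma})$.
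\end{proof}

\begin{lemma}\label{lem:baire}
Let $p_n:\GG\to[0,1]$ be continuous for the supremum norm, with $p_n(g)\to0$ for every $g\in\GG$. Then there are a Lipschitz density $g_0\in\GG$, a number $0<\kappa<\min g_0$ and an integer $n_0$ such that $p_n(g)\le1/10$ whenever $n\ge n_0$, $g\in\GG$ and $\|g-g_0\|_\infty\le\kappa$.
\end{lemma}

\begin{proof}
The set $\GG$ is open in the complete metric space of continuous functions with integral one, so it is a Baire space. It is the union over $n_0$ of the closed sets $\{g:p_n(g)\le1/10\text{ for all }n\ge n_0\}$. One of these sets has nonempty interior, and Lipschitz densities are dense in $\GG$.
\end{proof}

\begin{lemma}\label{lem:kl}
Let $v_1,\dots,v_K\in\mathbb R^n$ have disjoint supports, and let $\zeta_m$ be independent signs with means $\mu_m$. Let $\mathbb P$ be the law of $\sum_m\zeta_mv_m+\varepsilon$, where $\varepsilon\sim\N_n(0,I_n)$ is independent of $\zeta$. Then for every $y\in\mathbb R^n$, the Kullback--Leibler divergence satisfies
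\[
\mathrm{KL}\big(\mathbb P,\N_n(y,I_n)\big)\le8\sum_m\|v_m\|^4+\frac12\Big\|\sum_m\mu_mv_m-y\Big\|^2.
\]
\end{lemma}

\begin{proof}
Let $\bar y=\sum_m\mu_mv_m$ be the mean of $\mathbb P$. The left side equals $\mathrm{KL}(\mathbb P,\N_n(\bar y,I_n))+\frac12\|\bar y-y\|^2$. The first summand is at most $\log(1+\chi^2)$, where $\chi^2$ is the corresponding chi-square divergence. With $\zeta'$ an independent copy of $\zeta$,
\[
1+\chi^2=\prod_m\E\exp\big\{(\zeta_m-\mu_m)(\zeta_m'-\mu_m)\|v_m\|^2\big\}.
\]
Each $(\zeta_m-\mu_m)(\zeta_m'-\mu_m)$ is centered and lies in $[-4,4]$. Hoeffding's lemma bounds the $m$th factor by $\exp(8\|v_m\|^4)$.
\end{proof}

The last lemma is a stochastic form of the Koksma--Hlawka inequality.

\begin{lemma}\label{lem:kh}
Let $(U_i,\xi_i)$, $i\le n$, be random elements of $[0,1]^d\times\mathbb R$ with $\E\xi_i^2\le1$ and $\E(\xi_i\xi_{i'}\mid U_1,\dots,U_n)=0$ for $i\ne i'$. Fix a direction $l$ and a number $m$ of slabs. There is a random variable $\Xi$ with $\E\Xi\le2^d\sqrt{nm}$ such that
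\[
\Big|\sum_i\xi_iF(U_i)\Big|\le\Xi\max_{r\in\{0,1\}^d}m^{-r_l}\|D^rF\|_\infty
\]
for every $F$ for which these derivatives are continuous.
\end{lemma}

\begin{proof}
Cut the cube into $m$ equal slabs in direction $l$. Map one slab $I$ affinely onto the unit cube, and write $\tilde F$ and $\tilde U_i$ for the transformed function and points. The derivative $D^r$ acquires the factor $m^{-r_l}$. The fundamental theorem of calculus, applied in each coordinate, gives
\[
\tilde F(y)=\sum_{A\subseteq\{1,\dots,d\}}\int_{[0,1]^A}\partial_A\tilde F(z_A,0)\,\mathbf 1\{z_A\le y_A\}\,dz_A,
\]
where $\partial_A$ differentiates once in each coordinate of $A$. The inequality therefore holds with
\[
\Xi=\sum_I\sum_A\int_{[0,1]^A}\Big|\sum_{i:U_i\in I}\xi_i\mathbf 1\{z_A\le\tilde U_{i,A}\}\Big|\,dz_A.
\]
Each integrand has expectation at most $(\sum_i\E\,\xi_i^2\mathbf 1\{U_i\in I\})^{1/2}$. By the Cauchy--Schwarz inequality, these bounds sum over $I$ to at most $\sqrt{nm}$.
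\end{proof}

\end{document}
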